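# Minimax Estimation of a Factorizable Density with Hidden Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models estimate a product of $d$-variate $\beta$-Hölder factors at the total variation rate $n^{-\beta/(2\beta+d)}$, up to logarithms. We determine how far this rate extends when the factorization is hidden. In fixed ambient dimension, we consider mixtures of $M\le\infty$ such products, with factors acting on $d$-dimensional subspaces from a compact semialgebraic family. Let $s$ be the dimension of the union of these subspaces. For $\beta\ne d/2$, the minimax risk is, up to constants independent of $n$ and $M$,
$$
n^{-\frac{\beta}{2\beta+d}}\Big(M\wedge n^{\frac{s-d}{2\beta+2s-d}}\Big)^{\frac{(2\beta-d)_+}{4\beta+2d}} .
$$
At $\beta=d/2$, our bounds differ by a factor $\sqrt{\log n}$. Thus hidden orientations cost nothing if $\beta<d/2$. If $\beta>d/2$ and $M=\infty$, a single hidden angle forces a polynomial loss on every estimator, and the exponent decreases to $1/4$ as $s$ grows. For densities bounded away from zero, a diffusion model with a weight-sharing network of bounded depth attains the new rate up to logarithms.

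**Keywords:** diffusion model, factorizable density, latent variable, metric entropy, minimax lower bound, weight-sharing neural network

## 1. Introduction

Let $X^1,\dots,X^n$ be an independent sample from an unknown density $p_0$ on $[-1,1]^D$. Smoothness of order $\beta$ alone gives the total variation rate $n^{-\beta/(2\beta+D)}$, which diffusion models attain up to logarithms (Oko et al., 2023). Kwon, Kim, Ohn and Chae (2026) studied densities
$$
p_0(x)=\prod_{I\in\mathcal I}g_I(x_I),\qquad |I|\le d, \tag{1}
$$
with $\beta$-Hölder factors. Under a positivity condition and a boundary condition, they proved that a diffusion model with a sparse weight-sharing network attains $n^{-\beta/(2\beta+d)}$ up to logarithms, without knowing $\mathcal I$. Fan et al. (2025) obtained this rate with fully connected networks and no boundary condition. Vandermeulen et al. (2024) treated Lipschitz Markov random fields by other methods.

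In the experiments of Kwon et al., diffusion models also did well on a Clayton copula, which does not factorize. This led them to conjecture that the method exploits hidden low-dimensional dependence. The Clayton copula has independent coordinates given a latent variable (Marshall and Olkin, 1988), so mixing is one natural way to hide (1). A change of axes is another, since the forward diffusion is isotropic. Models that combine the two are familiar, for example mixtures of independent component models (Lee et al., 2000). We ask how much of this hiding the rate $n^{-\beta/(2\beta+d)}$ can survive.

We allow a latent variable to choose both the factors and the subspaces on which they act. The answer involves a second effective dimension, the dimension $s\in[d,D]$ of the set swept out by the admissible subspaces.

- If $\beta>d/2$ and $s>d$, no estimator retains the rate once the number of components is unbounded. We find the minimax risk up to constants, jointly in the sample size and the number of components (Theorem 1).
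- If $\beta<d/2$, the rate survives for every $s$ and any number of components. At $\beta=d/2$ it survives up to $\sqrt{\log n}$.
- For densities bounded away from zero, the estimator of Kwon et al., with a suitable architecture, matches the lower bound up to logarithms (Theorem 2).
- Freely rotating one factor is the worst case among all $\beta$-Hölder models with the metric entropy of (1), up to the same logarithm at $\beta=d/2$ (Proposition 3).

The closest statistical results treat one kind of hiding at a time. Samarov and Tsybakov (2004) obtained the one-dimensional rate for independent components in an unknown basis. For mixtures of products of univariate Lipschitz densities along fixed axes, Vandermeulen and Ledent (2021) obtained $n^{-1/3}$ up to logarithms with a fixed number of components. Vandermeulen (2023) allowed infinitely many components with decaying weights. Chhor et al. (2024) determined the dependence on the rank for bivariate densities, up to logarithms, without uniform smoothness of the components. None of these works lets the axes vary with the latent variable.

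The closest mathematical results concern convex hulls. The threshold $\beta=d/2$ corresponds to the critical entropy exponent of Carl et al. (1999) and Gao (2001), whose theorems supply our upper bounds for $\beta\le d/2$. For $\beta>d/2$, such general bounds give only the exponent $1/4$. Siegel and Xu (2024) found the entropy numbers $m^{-1/2-(2r+1)/(2D)}$ for the convex hull of $\mathrm{ReLU}^r$ ridge functions. Our entropy exponent reduces to theirs when $d=1$, $s=D$ and $\beta=r+1$. Like them and Klusowski and Barron (2017), we build lower bounds from nearly orthogonal ridge functions. What is new here is the matching pair of bounds for products of arbitrary multivariate Hölder factors, general families of orientations and every number of components.

Section 2 recalls the diffusion estimator, and Section 3 defines the model. Section 4 states the results and Section 5 discusses their limits. The proofs are in the Appendix.

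### 1.1 Notations and Definitions

Write $\mathcal X=[-1,1]^D$, and let $\|x\|$ be the Euclidean norm. For functions on $\mathcal X$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability measure.

The ball $\mathcal H^{\beta,K}(E)$ is defined as in Kwon et al. Let $b$ be the largest integer strictly below $\beta$. The sup norms on $E$ of the derivatives of order at most $b$, together with the $(\beta-b)$-Hölder seminorms of those of order $b$, must sum to at most $K$.

For $\mathcal S\subset L^2(\mathcal X)$ and real $m>0$, the entropy number $e_m(\mathcal S)$ is the infimum of all $\eta$ such that $\mathcal S$ is a union of at most $e^m$ sets of diameter at most $\eta$. It is unchanged by taking closures. Covering numbers are denoted by $\mathcal N$. The map $\operatorname{clip}_T$ truncates each coordinate to $[-T,T]$.

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed model parameters. They never depend on $n$, $M$ or $p_0$.

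## 2. Diffusion Models

We use the standard Ornstein–Uhlenbeck process. Its value at time $t$ can be represented as $X_t=\mu_tX_0+\sigma_tZ$, where $\mu_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$, $X_0\sim p_0$, and $Z$ is an independent standard Gaussian vector. Let $p_t$ be the density of $X_t$, and set
$$
\underline T=n^{-2/(\beta\wedge1)},\qquad \overline T=\log n .
$$
Given a class $\mathcal F$ of vector fields, let $\widehat f$ minimize
$$
\frac1n\sum_{i=1}^n\int_{\underline T}^{\overline T}\mathbb E_Z\big\|f(\mu_tX^i+\sigma_tZ,t)+Z/\sigma_t\big\|^2\,dt
$$
over $\mathcal F$. The estimator $\widehat p_{\rm DM}$ is the density of $Y_{\overline T-\underline T}$, where
$$
dY_t=\{Y_t+2\widehat f(Y_t,\overline T-t)\}\,dt+\sqrt2\,dB_t,\qquad Y_0\sim N(0,I_D).
$$
The score error of a field $f$ is
$$
\mathcal E(f)=\int_{\underline T}^{\overline T}\mathbb E\|f(X_t,t)-\nabla\log p_t(X_t)\|^2\,dt .
$$

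In a weight-sharing network of Kwon et al., the output layer is affine and each hidden layer has the form
$$
z\mapsto\operatorname{ReLU}\Big(\sum_jR^{(j)}\big(WQ^{(j)}z+b\big)\Big). \tag{2}
$$
The permutation matrices $Q^{(j)},R^{(j)}$ are part of the architecture. The trainable arrays $W,b$ of all layers together have at most $S$ nonzero entries.

We call $\mathcal F$ an *admissible class of sparsity $S$* if it arises as follows. Fix an architecture of depth at most $C$ whose widths, weight bound and numbers of permutations are at most $n^C$. Then $\mathcal F$ consists of its networks that satisfy
$$
\|f(x,t)\|_\infty\le 10\sqrt{\log n}/\sigma_t\qquad\text{on }\mathbb R^D\times[\underline T,\overline T]. \tag{3}
$$

## 3. Factorizable Densities with Hidden Orientations

### 3.1 Hidden Factorization Assumption

Fix integers $1\le d\le D$ and $k\ge1$, and reals $\beta>0$ and $K\ge1$. Let $\mathcal A$ be a nonempty compact set of $d\times D$ matrices with orthonormal rows. We assume that $\mathcal A$ is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equations and inequalities.

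A *component* is a probability density on $\mathcal X$ of the form
$$
q(x)=\prod_{a=1}^kg_a(A_ax),\qquad A_a\in\mathcal A,\quad g_a\in\mathcal H^{\beta,K}(\mathbb R^d). \tag{4}
$$
Let $\mathcal M_M$ be the set of mixtures of at most $M$ components, with arbitrary weights. Let $\mathcal M_\infty$ be the uniform closure of $\bigcup_M\mathcal M_M$. The components are uniformly bounded and equicontinuous, so $\mathcal M_\infty$ contains every mixture over a general latent variable.

The *swept dimension* of the model is
$$
s=\dim U,\qquad U=\{A^\top u:A\in\mathcal A,\ u\in\mathbb R^d\}.
$$
Thus $U$ is the union of the admissible row spaces, and $d\le s\le D$. We have $s=d$ exactly when there are finitely many row spaces. Indeed, if $s=d$, each row space is an irreducible component of the Zariski closure of $U$.

### 3.2 Example: Rotated Graphical Models

Let $E_Ix=x_I$ and $\mathcal A=\{E_I:|I|=d\}$. With $k=2^D$, the class $\mathcal M_1$ contains the model (1), after the factors are extended to $\mathbb R^d$ at the cost of a constant multiple of $K$. Here $s=d$.

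Now let a latent variable choose a matrix $O$ from a compact subgroup of $O(D)$, so that the components have the form $\prod_Ig_I((Ox)_I)$ on $\mathcal X$. Compact matrix groups are real algebraic, so the set of matrices $E_IO$ is an allowed choice of $\mathcal A$. The full orthogonal group gives $s=D$. If $d<D$, the rotations of one coordinate plane, which involve a single hidden angle, give $s=d+1$.

### 3.3 Example: Images with Hidden Colour Axes

Let $x$ consist of pixels $x^{(i)}\in\mathbb R^\nu$ with $\nu$ channels. Suppose that neighbouring pixels interact through factors $g(\theta^\top x^{(i)},\theta^\top x^{(j)})$, where the unit vector $\theta$ varies from image to image. Then $d=2$, and $U$ is a finite union of cones of $\nu\times2$ matrices of rank at most one. Hence $s=\nu+1$, whatever the number of pixels.

## 4. Main Results

### 4.1 Assumptions

The parameters $(D,d,k,\beta,K,\mathcal A)$ are fixed as in Section 3.1. The number $M\in\mathbb N\cup\{\infty\}$ may depend on $n$. All statements hold for $n\ge n_0$, with $n_0$ independent of $M$. The results on diffusion models, and only those, also require the following condition.

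**(L)** $p_0\ge\tau$ on $\mathcal X$, for a fixed $\tau>0$.

We do not impose the boundary condition (B) of Kwon et al.

### 4.2 Convergence Rate

Define
$$
M_n=n^{\frac{s-d}{2\beta+2s-d}},\qquad
\epsilon_{n,M}=n^{-\frac{\beta}{2\beta+d}}\,(M\wedge M_n)^{\frac{(2\beta-d)_+}{4\beta+2d}} .
$$
For a class $\mathcal P$ of densities, write $R_n(\mathcal P)=\inf_{\widehat p}\sup_{p_0\in\mathcal P}\mathbb E\,d_{\rm TV}(p_0,\widehat p)$.

**Theorem 1.**

(a) *For every $\beta>0$, $R_n(\mathcal M_M)\ge c\,\epsilon_{n,M}$. This remains true if the weights and orientations are known, and every component is at least $2^{-D-1}$ and has only one nonconstant factor.*

(b) *If $\beta\ne d/2$, then $R_n(\mathcal M_M)\le C\epsilon_{n,M}$. If $\beta=d/2$, then $R_n(\mathcal M_M)\le Cn^{-1/4}\sqrt{\log n}$.*

For $\beta>d/2$, the risk grows as a power of $M$ until $M$ reaches $M_n$, and then saturates at
$$
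R_n(\mathcal M_\infty)\asymp n^{-\frac{2\beta+s-d}{4\beta+4s-2d}} . \tag{5}
$$
This is polynomially slower than $n^{-\beta/(2\beta+d)}$ whenever $\mathcal A$ has infinitely many row spaces. For fixed $\beta$ and $d$, the exponent decreases to $1/4$ as $s\to\infty$. In that limit, smoothness beyond $d/2$ brings no gain.

For example, take $\beta=d=2$, $D=10$ and $M=\infty$.

| Model | $s$ | Minimax rate |
|---|---|---|
| Fixed axes | 2 | $n^{-1/3}$ |
| One hidden angle | 3 | $n^{-5/16}$ |
| Arbitrary hidden rotation | 10 | $n^{-3/11}$ |
| Smoothness only | – | $n^{-1/7}$ |

The lower bound rests on the following count. At frequencies of size $N$, the set $U$ has room for $N^{s-d}$ subspaces that each carry $N^d$ frequencies, all separated from one another. An equal mixture of $M\le N^{s-d}$ such components has $MN^d$ free parameters. The perturbations add in quadrature, so their average has size $N^{-\beta}M^{-1/2}$. Equating this with $(MN^d/n)^{1/2}$ gives $\epsilon_{n,M}$, and the restriction $M\le N^{s-d}$ becomes $M\le M_n$.

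**Theorem 2.** *There is an admissible class of sparsity $S\le Cn\epsilon_{n,M}^2(\log n)^k$ such that every $p_0\in\mathcal M_M$ satisfying* (L) *obeys*
$$
\mathbb E\,d_{\rm TV}(p_0,\widehat p_{\rm DM})\le C\,\epsilon_{n,M}(\log n)^{k+1}.
$$
*The class depends on $\mathcal A$ and $M$ only through $S$.*

The next result shows that no structure of the same metric entropy behaves worse under mixing than a freely rotating factor.

**Proposition 3.** *Let $\mathcal G\subset\mathcal H^{\beta,K}(\mathcal X)$ be any class of densities with $\log\mathcal N(\eta,\mathcal G,\|\cdot\|_\infty)\lesssim\eta^{-d/\beta}$. Then the closed convex hull of $\mathcal G$ satisfies the bounds of Theorem 1(b) with $s=D$ and $M=\infty$.*

### 4.3 Approximation Theory

**Theorem 4.** *Let $\epsilon=\epsilon_{n,M}$ and $m=n\epsilon^2$.*

(a) *If $\beta\ne d/2$, then $e_{Cm}(\mathcal M_M)\le C\epsilon$.*

(b) *For every $\beta>0$, there is an admissible class $\mathcal F$ of sparsity $S\le Cm(\log n)^k$, depending on $\mathcal A$ and $M$ only through $S$, such that*
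$$
\inf_{f\in\mathcal F}\mathcal E(f)\le C\epsilon^2(\log n)^{2k+2}
$$
*for all $p_0\in\mathcal M_M$ satisfying* (L).

To prove (a) for $\beta>d/2$, we split each factor into dyadic frequency levels $j_1,\dots,j_k$. The resulting piece of the mixture occupies about $2^{s\sum_aj_a}$ frequencies. Its Gaussian width, which mixing does not increase, is at most of order $2^{-\beta\sum_aj_a+d\max_aj_a/2}$. So $s$ controls the dimension and $d$ controls the width. Only the largest level enters the positive part of the last exponent, which lets us sum the pieces without a logarithmic loss.

For (b), the same pieces give a sparse trigonometric approximation of $p_0$. Weight sharing then evaluates a whole dictionary of diffused trigonometric functions with a bounded number of parameters.

## 5. Discussion

The size of the factors determines the rate for hidden factorizations when $\beta<d/2$. For smoother factors, the swept dimension also matters, and no change of architecture or training can remove the resulting loss.

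We do not close the gap of $\sqrt{\log n}$ at $\beta=d/2$. Our constants depend on $D$, $k$ and $\mathcal A$, so growing dimension is not covered. As in Kwon et al., the networks are wide and the empirical risk is minimized exactly, so Theorem 2 is a statistical guarantee and says nothing about the cost of training.

## Appendix A. Auxiliary Lemmas

Throughout the Appendix, $\epsilon=\epsilon_{n,M}$. Put $\bar M=M\wedge M_n$ if $\beta>d/2$, and $\bar M=1$ otherwise. Let $\bar N=(n/\bar M^2)^{1/(2\beta+d)}$. Direct calculation gives
$$
\epsilon=\bar N^{-\beta}\bar M^{-1/2},\qquad n\epsilon^2=\bar M\bar N^d,\qquad \bar N\ge n^{\frac1{2\beta+2s-d}},\qquad \bar M\le\bar N^{s-d}. \tag{6}
$$
The last two inequalities are equalities when $\bar M=M_n$.

### A.1 Results Used without Proof

**(F1) Gaussian width** (Ledoux and Talagrand, 1991). Let $w(\mathcal S)$ be the expected supremum over $\mathcal S\subset L^2(\mathcal X)$ of the isonormal Gaussian process. It is unchanged by taking convex hulls. The inequalities of Dudley and Sudakov give, for all $m>0$,
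$$
w(\mathcal S)\le C\int_0^{\operatorname{diam}\mathcal S}\sqrt{\log\mathcal N(\eta,\mathcal S,\|\cdot\|_2)}\,d\eta,\qquad e_m(\mathcal S)\le Cw(\mathcal S)m^{-1/2}.
$$

**(F2) Convex hulls.** Suppose that $\mathcal S$ is bounded and $e_m(\mathcal S)\lesssim m^{-\alpha}$ for $m\ge1$. If $0<\alpha<1/2$, then $e_m(\operatorname{conv}\mathcal S)\lesssim m^{-\alpha}$ (Carl et al., 1999). If $\alpha=1/2$, then $e_m(\operatorname{conv}\mathcal S)\lesssim m^{-1/2}\log(m+1)$ (Gao, 2001).

**(F3) Minimum distance estimation** (Yatracos, 1985). For every class $\mathcal P$ of densities on $\mathcal X$ and every $m\ge1$, $R_n(\mathcal P)\lesssim e_m(\mathcal P)+\sqrt{m/n}$.

**(F4) Talagrand's convex concentration inequality** (Ledoux, 2001). If $\varphi$ is convex and $1$-Lipschitz, and $\omega$ is a vector of independent uniform signs, then $\mathbb P(|\varphi(\omega)-\mathbb E\varphi(\omega)|\ge t)\le Ce^{-ct^2}$, with absolute constants.

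**(F5) Fano's inequality.** Let a random function $F$ and the data have mutual information at most $I$. Suppose that $\mathbb P(\|F-h\|_1\le\eta)\le\alpha<1$ for each fixed $h$. Then every estimator satisfies
$$
\mathbb P(\|F-\widehat F\|_1\le\eta)\le\frac{I+\log2}{\log(1/\alpha)} .
$$
This is the data processing inequality applied to that event.

**(F6) Semialgebraic sets.** A semialgebraic set is a finite union of $C^\infty$ manifolds, and its dimension is the largest of their dimensions. Polynomial images of semialgebraic sets are semialgebraic (Bochnak et al., 1998). A bounded semialgebraic set of dimension at most $s$ is covered by $C\eta^{-s}$ balls of radius $\eta\le1$ (Yomdin and Comte, 2004).

**(F7) The diffusion estimator** (Kwon et al., 2026, Appendix C). Let $p_0\in\mathcal H^{\beta\wedge1,C}(\mathcal X)$ satisfy (L), and let $\mathcal F$ be admissible of sparsity $S\ge1$. Let $H$ be the logarithm of the $n^{-2}$-covering number of $\mathcal F$ in the sup norm on $[-C\log n,C\log n]^{D+1}$. For our choice of $\underline T$ and $\overline T$, their covering lemma, oracle inequality and total variation bounds give, respectively,
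$$
H\lesssim S\log n,
$$
$$
\mathbb E\,\mathcal E(\widehat f)\le3\inf_{f\in\mathcal F}\mathcal E(f)+\frac{C(\log n)^2(H+\log n)}n,
$$
$$
d_{\rm TV}(p_0,\widehat p_{\rm DM})\lesssim n^{-1/2}+\mathcal E(\widehat f)^{1/2}.
$$

### A.2 Separated Frequencies

**Lemma 5.** *There is a constant $C_0$ with the following property. For every integer $N\ge1$, there are matrices $A_1,\dots,A_{N^{s-d}}\in\mathcal A$ and a set $\Lambda\subset\mathbb R^d$ of $N^d$ points of norm at most $C_0N$ such that the $N^s$ points $A_i^\top u$, $u\in\Lambda$, are at mutual distance at least one.*

**Proof.** By (F6), $U$ contains an $s$-dimensional manifold. Hence some coordinate projection $P:\mathbb R^D\to\mathbb R^s$ maps $U$ onto a set with nonempty interior. Write $\mathcal A$ as a finite union of smooth manifolds. For one of them, say $\mathcal A'$, the image of $\mathcal A'\times\mathbb R^d$ under $(A,u)\mapsto PA^\top u$ has positive measure. By Sard's theorem, the map $(A,u)\mapsto A^\top u$ has rank at least $s$ at some point of $\mathcal A'\times\mathbb R^d$.

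Its $d$ partial derivatives in $u$ are linearly independent. We can therefore select $s-d$ local coordinates $\theta$ on $\mathcal A'$, keeping the others fixed, so that $(\theta,u)\mapsto A(\theta)^\top u$ is an immersion at that point. For a small $c>0$, there is then a cube of side $c$ in $\mathbb R^s$ on which this map multiplies distances by at least $c$.

Take a product grid in this cube with $N$ points per side and spacing $c/N$. Its images are $c^2/N$-separated. The map is linear in $u$, so multiplying all $u$-coordinates by $N/c^2$ proves the lemma. ∎

### A.3 Entropy of a Sum

**Lemma 6.** *Let $\gamma>0$ and $L\ge1$. Consider countably many sets $\mathcal S_i\subset L^2(\mathcal X)$ containing $0$, with integers $\lambda_i\ge0$ and weights $\pi_i\in(0,1]$. Suppose that*
$$
\dim\operatorname{span}\mathcal S_i\lesssim L2^{\lambda_i},\qquad w(\mathcal S_i)\lesssim\pi_i2^{-\gamma\lambda_i},
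$$
*and that $\sup_\lambda\sum_{i:\lambda_i=\lambda}\pi_i^\theta<\infty$ for each $\theta>0$. Then, uniformly in $L$ and $m>0$,*
$$
e_m\Big(\sum_i\mathcal S_i\Big)\lesssim m^{-1/2}(L/m)^\gamma .
$$

**Proof.** The radius of $\mathcal S_i$ is at most $Cw(\mathcal S_i)$, so all the series converge absolutely.

For $t\le1$, a set of diameter $\eta$ in dimension $\nu$ splits into at most $(5/t)^\nu$ sets of diameter $t\eta$. Together with (F1), this shows that a set $\mathcal S$ spanning at most $\nu$ dimensions satisfies
$$
e_m(\mathcal S)\le5e^{-m/(2\nu)}e_{m/2}(\mathcal S)\lesssim w(\mathcal S)\,m^{-1/2}\min\{1,(\nu/m)^{2\gamma}\}. \tag{7}
$$

Define $\lambda^*$ by $2^{\lambda^*}=m/L$, and put $\rho_i=\pi_i2^{-\gamma|\lambda_i-\lambda^*|}$. For each $\theta>0$, the sum $\sum_i\rho_i^\theta$ is bounded uniformly in $\lambda^*$. Take $\theta=1/(1+4\gamma)$ and $m_i=cm\rho_i^\theta$, with $c$ so small that $\sum_im_i\le m$. By (7),
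$$
\begin{aligned}
e_{m_i}(\mathcal S_i)&\lesssim\pi_i2^{-\gamma\lambda_i}\,m^{-1/2}\min\{1,2^{2\gamma(\lambda_i-\lambda^*)}\}\,(m/m_i)^{1/2+2\gamma}\\
&\lesssim m^{-1/2}2^{-\gamma\lambda^*}\rho_i^{1/2}.
\end{aligned}
$$
Adding the pieces of the individual partitions gives $e_m(\sum_i\mathcal S_i)\le\sum_ie_{m_i}(\mathcal S_i)$, and the claim follows. ∎

## Appendix B. Proofs for the Approximation Theory

### B.1 A Frequency Decomposition

For a nonempty $\mathcal B\subset\mathcal A^k$, let $\mathcal K(\mathcal B)$ be the convex hull of the products (4) with $(A_1,\dots,A_k)\in\mathcal B$. Here the products need not be densities.

For $\mathbf j\in\mathbb Z_{\ge0}^k$, write $|\mathbf j|=\sum_aj_a$ and $j_*=\max_aj_a$. For a finite exponential sum $f$, let $\|f\|_{\mathsf A}$ be the sum of the moduli of its coefficients. The expansion of a product by levels in the next proof is the one behind sparse grids (Smolyak, 1963).

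**Lemma 7.** *Let $(L,v)=(1,s)$. If $|\mathcal B|\le M<\infty$, one may instead take $(L,v)=(M,d)$. There are sets $\mathcal S_{\mathbf j,r}$ of real trigonometric polynomials with frequencies in $\mathbb Z^D$, indexed by $\mathbf j\in\mathbb Z_{\ge0}^k$ and $r\in\mathbb Z_{\ge0}$ and containing $0$, such that $\mathcal K(\mathcal B)\subset\sum_{\mathbf j,r}\mathcal S_{\mathbf j,r}$ on $\mathcal X$. For each $\ell\ge1$, the following hold with constants independent of $\mathcal B$.*

(i) *The members of $\mathcal S_{\mathbf j,r}$ use a common set of at most $CL2^{v|\mathbf j|+Dr}$ frequencies, each of norm at most $C2^{|\mathbf j|+r}$.*

(ii) *They satisfy $\|f\|_\infty\le C_\ell2^{-\beta|\mathbf j|-\ell r}$ and $\|f\|_{\mathsf A}\le C_\ell2^{-(\beta-d/2)|\mathbf j|-\ell r}$.*

(iii) *$w(\mathcal S_{\mathbf j,r})\le C_\ell2^{-\beta|\mathbf j|+dj_*/2-\ell r}$.*

**Proof.** *Step 1: expanding the factors.* Each factor is evaluated only on $[-\sqrt D,\sqrt D]^d$. Multiply it by a fixed smooth cutoff equal to one on that cube, and extend it with period $4\sqrt D$ in each variable.

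Let $\mathcal T_j$ be the set of real trigonometric polynomials with that period, degree at most $2^j$ in each variable, and sup norm at most one. It spans at most $C2^{dj}$ dimensions. By Jackson's theorem, each factor equals $C\sum_{j\ge0}2^{-\beta j}h_j$ with $h_j\in\mathcal T_j$. Therefore
$$
\mathcal K(\mathcal B)\subset\sum_{\mathbf j}C^k2^{-\beta|\mathbf j|}\operatorname{conv}\mathcal D_{\mathbf j},\qquad
\mathcal D_{\mathbf j}=\Big\{x\mapsto\prod_ah_a(A_ax):h_a\in\mathcal T_{j_a},\ (A_a)\in\mathcal B\Big\}.
$$

*Step 2: properties of $\mathcal D_{\mathbf j}$.* Its members are bounded by one on $\mathbb R^D$. Parseval's identity and the Cauchy–Schwarz inequality give $\|h\|_{\mathsf A}\lesssim2^{dj/2}$ on $\mathcal T_j$. Hence $\|f\|_{\mathsf A}\lesssim2^{d|\mathbf j|/2}$ on $\mathcal D_{\mathbf j}$.

The frequencies that occur have the form $\sum_aA_a^\top u_a$ with $\|u_a\|\lesssim2^{j_a}$. By (F6) and scaling, the possible values of the $a$th summand are covered by $C2^{sj_a}$ balls of radius $1/k$. For one fixed matrix $A_a$, $C2^{dj_a}$ such balls suffice. Thus, for either choice of $(L,v)$, all the frequencies lie in $CL2^{v|\mathbf j|}$ unit balls.

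Put $\|f\|_\star=\sup_{x\in\mathbb R^D}|f(x)|/(1+\|x\|)$. By Bernstein's inequality, the $\|\cdot\|_\star$-distance between two members of $\mathcal D_{\mathbf j}$ is at most
$$
\sum_a\big(\|h_a-h_a'\|_\infty+C2^{j_a}\|A_a-A_a'\|\big).
$$
Covering the polynomials and the matrices by volume gives, for $\eta\le1$,
$$
\log\mathcal N(\eta,\mathcal D_{\mathbf j},\|\cdot\|_\star)\lesssim2^{dj_*}\log(2/\eta). \tag{8}
$$

*Step 3: passing to integer frequencies.* Fix a real $\chi\in C_c^\infty((-2,2)^D)$ equal to one on $\mathcal X$. Fix a smooth, real, even function $\zeta$ supported in the unit ball and equal to one near the origin. Define $\chi_r$ through its Fourier transform by
$$
\widehat\chi_0=\zeta\widehat\chi,\qquad \widehat\chi_r=\{\zeta(2^{-r}\cdot)-\zeta(2^{1-r}\cdot)\}\widehat\chi\quad(r\ge1).
$$
Since $\widehat\chi$ is a Schwartz function, every Schwartz seminorm of $\chi_r$ is $O(2^{-\ell r})$ for every $\ell$, and $\sum_r\chi_r=\chi$. Define the linear maps
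$$
\Delta_rf(x)=\sum_{z\in\mathbb Z^D}(\chi_rf)(x+2\pi z).
$$
Then $\sum_r\Delta_rf=f$ on $\mathcal X$, and
$$
\|\Delta_rf\|_\infty\le C_\ell2^{-\ell r}\|f\|_\star . \tag{9}
$$
Poisson summation gives
$$
\Delta_re^{\mathrm i\xi\cdot x}=(2\pi)^{-D}\sum_{z\in\mathbb Z^D}\widehat\chi_r(z-\xi)\,e^{\mathrm iz\cdot x}.
$$
Only points $z$ within distance $2^r$ of $\xi$ contribute, and the moduli of the coefficients sum to at most $C_\ell2^{-\ell r}$.

Set $\mathcal S_{\mathbf j,r}=C^k2^{-\beta|\mathbf j|}\Delta_r(\operatorname{conv}\mathcal D_{\mathbf j})$. Claims (i) and (ii) follow from Step 2 and the last two displays. By (8), (9) and Dudley's inequality, $w(\Delta_r\mathcal D_{\mathbf j})\le C_\ell2^{dj_*/2-\ell r}$. Taking the convex hull preserves the width, which proves (iii). ∎

For the rest of Appendix B, let $m=n\epsilon^2$. When $\beta>d/2$, we choose $(L,v)=(M,d)$ if $M\le M_n$, and $(L,v)=(1,s)$ otherwise. We also put
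$$
\gamma=\frac{\beta-d/2}{v},\qquad\lambda_{\mathbf j,r}=v|\mathbf j|+Dr,\qquad\ell=\gamma D+1 .
$$
In both cases, (6) gives
$$
m=L\bar N^v,\qquad (L/m)^\gamma=\bar N^{d/2-\beta}=\sqrt m\,\epsilon. \tag{10}
$$

### B.2 Proof of Theorem 4(a)

Changing the matrices in (4) by at most $\eta\le1$ changes the product by at most $C\eta^{\beta\wedge1}$ in sup norm. Together with the classical entropy bound for Hölder balls, this shows that the set of components has sup-norm entropy $O(\eta^{-d/\beta})$. If $\beta<d/2$, (F2) now gives $e_m(\mathcal M_\infty)\lesssim m^{-\beta/d}=\epsilon$.

Let $\beta>d/2$. Apply Lemma 6 to the sets of Lemma 7, with
$$
\pi_{\mathbf j,r}=2^{-d(|\mathbf j|-j_*)/2-r}.
$$
The dimension and width conditions are (i) and (iii). To check summability, fix $\lambda_{\mathbf j,r}$. Then $\mathbf j$ is determined by $r$, the position of a largest coordinate, and the other $k-1$ coordinates. The sum of $\pi_{\mathbf j,r}^\theta$ over this level is therefore at most $k$ times a product of convergent geometric series. Lemma 6 and (10) give
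$$
e_m(\mathcal K(\mathcal B))\lesssim\epsilon. \tag{11}
$$

If $M>M_n$, take $\mathcal B=\mathcal A^k$. The closure of $\mathcal K(\mathcal B)$ contains $\mathcal M_M$, so the claim follows.

If $M\le M_n$, then (11) holds for every $\mathcal B$ with at most $M$ elements. Round all matrices to an $n^{-1/(\beta\wedge1)}$-net of $\mathcal A$. This places $\mathcal M_M$ within distance $C/n$ of a union of at most $e^{CM\log n}$ such sets $\mathcal K(\mathcal B)$. By (6), $M\log n\lesssim M\bar N^d=m$ and $1/n\le\epsilon$. Hence $e_{Cm}(\mathcal M_M)\lesssim\epsilon$. ∎

### B.3 Sparse Trigonometric Approximation

We use Maurey's sampling argument. See DeVore and Temlyakov (1995) for sharper results of this kind.

**Lemma 8.** *For every $p_0\in\mathcal M_M$, there is a real trigonometric polynomial $\widetilde p$ with integer frequencies and at most $Cm(\log n)^k$ terms such that*
$$
\|p_0-\widetilde p\|_{L^\infty(\mathcal X)}\lesssim\epsilon(\log n)^{k+1/2}.
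$$
*The norms of its frequencies, and $\|\widetilde p\|_{\mathsf A}$, are at most $n^{C_1}$, where $C_1$ does not depend on $\mathcal A$ or $M$.*

**Proof.** Let $f$ be a real trigonometric polynomial with frequencies of norm at most $n^{C_1}$. Sample $\lceil m\rceil$ of its sine and cosine terms independently, with probabilities proportional to the moduli of their coefficients, and form the unbiased average. Hoeffding's inequality and a union bound over a grid of polynomially small mesh give a realization $f^\sharp$ with
$$
\|f-f^\sharp\|_{L^\infty(\mathcal X)}\lesssim\|f\|_{\mathsf A}\sqrt{(\log n)/m},\qquad\|f^\sharp\|_{\mathsf A}\lesssim\|f\|_{\mathsf A}. \tag{12}
$$

Up to an error of $1/n$, we may assume that $p_0$ is a finite mixture. Decompose it by Lemma 7, with $\mathcal B$ the set of its own tuples of matrices. By (ii), discarding the pieces with $|\mathbf j|+r>C\log n$ costs at most $1/n$. The remaining frequencies and coefficient norms are bounded by a power of $n$. The bounds used for this do not involve $\mathcal A$ or $M$.

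Suppose that $\beta>d/2$, and put $\lambda^*=\log_2(m/L)\lesssim\log n$. At most $(1+\lambda)^k$ indices have $\lambda_{\mathbf j,r}=\lambda$. Keep the pieces with $\lambda_{\mathbf j,r}\le\lambda^*$ unchanged. By (i), they have at most $Cm(\log n)^k$ terms in total. By (ii) and (10), the sum $f$ of the other pieces satisfies
$$
\|f\|_{\mathsf A}\lesssim\sum_{\lambda>\lambda^*}(1+\lambda)^k2^{-\gamma\lambda}\lesssim(\log n)^k\sqrt m\,\epsilon .
$$
Replace $f$ by $f^\sharp$ and use (12).

Suppose that $\beta\le d/2$, so that $m=\bar N^d$ and $\epsilon=\bar N^{-\beta}$. Discard also the pieces with $2^{|\mathbf j|}>\bar N$, at a cost of $C\epsilon(\log n)^k$. The sum $f$ of the rest satisfies
$$
\|f\|_{\mathsf A}\lesssim(\log n)^k\bar N^{d/2-\beta}=(\log n)^k\sqrt m\,\epsilon ,
$$
and (12) applies again. ∎

### B.4 Proof of Theorem 4(b)

*Step 1: the score of $\widetilde p$.* For a bounded function $h$ on $\mathcal X$, write
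$$
h_t(x)=\int_{\mathcal X}h(y)\,\phi_{\sigma_t}(x-\mu_ty)\,dy,
$$
where $\phi_\sigma$ is the $N(0,\sigma^2I_D)$ density. Take $\widetilde p$ from Lemma 8 and put $\rho=\widetilde p/p_0$. By (L), $|\rho-1|\le\delta$ with $\delta=C\epsilon(\log n)^{k+1/2}$, and $\delta\le1/2$ for large $n$. Differentiation under the integral gives
$$
\sigma_t\nabla\log p_t(X_t)=-\mathbb E[Z\mid X_t],\qquad
\sigma_t\nabla\log\widetilde p_t(X_t)=-\frac{\mathbb E[Z\rho(X_0)\mid X_t]}{\mathbb E[\rho(X_0)\mid X_t]} .
$$
With $V_t=\mathbb E[\|Z\|\mid X_t]$, it follows that
$$
\sigma_t\|\nabla\log\widetilde p_t(X_t)-\nabla\log p_t(X_t)\|\le4\delta V_t,\qquad\sigma_t\|\nabla\log\widetilde p_t(X_t)\|\le3V_t. \tag{13}
$$

For $(y_0,y)\in\mathbb R\times\mathbb R^D$, define
$$
\Psi(y_0,y,t)=\sigma_t^{-1}\operatorname{clip}_{9\sqrt{\log n}}\Big(\frac{y}{y_0\vee n^{-3}}\Big),\qquad
f^*(x,t)=\Psi\big(\widetilde p_t(x),\sigma_t\nabla\widetilde p_t(x),t\big).
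$$
Let $E_t$ be the event that $\|X_t\|_\infty\le\log n$, $p_t(X_t)\ge2n^{-3}$ and $V_t\le3\sqrt{\log n}$. On $E_t$, we have $f^*(X_t,t)=\nabla\log\widetilde p_t(X_t)$.

Moreover, $\mathbb P(E_t^c)\lesssim n^{-2}$. The first condition is controlled by the Gaussian tail. The event that the first holds and the second fails has probability at most $2n^{-3}(2\log n)^D$. The third is controlled by Markov's inequality and $\mathbb Ee^{V_t^2/4}\le\mathbb Ee^{\|Z\|^2/4}<\infty$.

*Step 2: an ordinary network.* Write $\widetilde p=\sum_hc_hh$, where $h$ ranges over all sines and cosines with integer frequencies of norm at most $n^{C_1}$. Then $f^*=\Psi\circ\Gamma\circ\Phi$, where
$$
\Phi(x,t)=\big((h_t(x),\sigma_t\nabla h_t(x))_h,\ t\big)
$$
and $\Gamma$ forms the linear combinations with coefficients $c_h$ and copies $t$. Only $\Gamma$ depends on $p_0$, and it has at most $Cm(\log n)^k$ nonzero entries.

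Let $\Omega=[-\log n,\log n]^D\times[\underline T,\overline T]$. Since $\sigma_t^{-1}$ is polynomially bounded in $n$, the coordinates of $\Phi$ on $\Omega$ have polynomially bounded sup norms and Lipschitz constants. The same holds for $\Psi$ on $\mathbb R^{D+1}\times[\underline T,\overline T]$.

Each of these functions has at most $D+2$ arguments. On a box of polynomial size, piecewise linear interpolation on a regular simplicial grid with polynomially many nodes approximates it to any prescribed negative power of $n$. Every nodal basis function is the positive part of a minimum of boundedly many affine functions. The interpolant is therefore a ReLU network of bounded depth, with polynomially bounded width and weights (see Yarotsky, 2018). Since the depth is bounded, we can round its weights to multiples of $\eta=n^{-C_2}$, for a large integer $C_2$, and keep any prescribed polynomial accuracy.

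Replace $\Phi$ and $\Psi$ by such networks, copying $t$ exactly. Before the network for $\Psi$, clip $(y_0,y)$ to a box with integer corners and polynomial size that contains all its values on $\Omega$. We obtain a network $f$ of bounded depth such that $\|f-f^*\|_\infty\le1/n$ on $\Omega$. The clipping ensures that $\|f(x,t)\|_\infty\le9\sqrt{\log n}/\sigma_t+1/n$ for every $x\in\mathbb R^D$, so (3) holds.

*Step 3: sharing the weights.* Pass real numbers between blocks as pairs of positive and negative parts. Give every hidden layer two extra units, with constant values $0$ and $1$. An initial layer that creates this representation, and the final layer that takes differences, need $O(D)$ parameters. The layer for $\Gamma$ is an ordinary layer, namely (2) with one pair of identity permutations.

Every other layer is fixed, and its weights and biases are polynomially bounded multiples of $\eta$. To realize it in the form (2), take $b=0$ and let $W$ have only the two nonzero entries $W_{11}=\eta$ and $W_{12}=-\eta$. For any input indices $i\ne i'$ and any output index $o$, suitable permutations give
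$$
RWQz=\eta\,(z_i-z_{i'})\,\mathbf e_o ,
$$
where $\mathbf e_o$ is the $o$th basis vector. Choosing the zero unit for $i$ or $i'$ lets us add $\pm\eta$ times any input unit to any output unit. The unit with value $1$ supplies the biases. Polynomially many such terms reproduce the layer exactly.

Each fixed layer thus has two nonzero parameters. The total sparsity is at most $Cm(\log n)^k$, and the permutations do not depend on $p_0$, $\mathcal A$ or $M$.

*Step 4: the error.* Use (13) and the bound on $f-f^*$ on the event $E_t$. On its complement, use (3), Jensen's inequality and the Cauchy–Schwarz inequality. This gives
$$
\begin{aligned}
\sigma_t^2\,\mathbb E\|f(X_t,t)-\nabla\log p_t(X_t)\|^2
&\lesssim\delta^2+n^{-2}+\mathbb E\big[(\log n+\|Z\|^2)\mathbf 1_{E_t^c}\big]\\
&\lesssim\delta^2+n^{-1}\log n .
\end{aligned}
$$
Finally, $\int_{\underline T}^{\overline T}\sigma_t^{-2}dt\lesssim\log n$ and $\epsilon^2\ge1/n$. Hence $\mathcal E(f)\lesssim\epsilon^2(\log n)^{2k+2}$. ∎

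## Appendix C. Proofs for the Convergence Rate

### C.1 Proof of Theorem 1(a)

Put $N=\lceil\bar N\rceil$, $J=\lfloor\bar M\rfloor$ and $Q=JN^d$. By (6), $1\le J\le M\wedge N^{s-d}$ and $Q\ge n\epsilon^2/2$. Also $Q\to\infty$ as $n\to\infty$, uniformly in $M$. Take $A_1,\dots,A_J$ and $\Lambda$ from Lemma 5.

*Step 1: a random signal.* Let $\omega=(\omega_{i,u},\omega'_{i,u})$ consist of $2Q$ independent uniform signs. Define
$$
f_i(y)=N^{-d/2}\sum_{u\in\Lambda}\{\omega_{i,u}\cos(u\cdot y)+\omega_{i,u}'\sin(u\cdot y)\},\qquad
F(x)=J^{-1/2}\sum_{i=1}^Jf_i(A_ix).
$$
At every point, $f_i$ and $F$ are Rademacher sums with variance one and fourth moment at most three. Hölder's inequality gives $\mathbb E|F(x)|\ge3^{-1/2}$, so $\mathbb E\|F\|_1\ge1/2$.

Choose a Schwartz function $\psi$ on $\mathbb R^D$ with $|\psi|\ge1$ on $\mathcal X$ and with Fourier support in the ball of radius $1/3$. By Lemma 5, the functions $\psi(x)\exp(\mathrm i\,u\cdot A_ix)$ have disjoint Fourier supports, so they are orthogonal in $L^2(\mathbb R^D)$. Taking real parts shows that the linear map $\omega\mapsto F$ satisfies
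$$
\|F\|_2\le CQ^{-1/2}\|\omega\|\qquad\text{for all }\omega\in\mathbb R^{2Q}. \tag{14}
$$

For a fixed $h\in L^1(\mathcal X)$, the map $\omega\mapsto\|F-h\|_1$ is therefore convex and $CQ^{-1/2}$-Lipschitz. Since $F$ and $-F$ have the same law, the mean of this map is at least $\mathbb E\|F\|_1\ge1/2$. By (F4),
$$
\sup_h\mathbb P(\|F-h\|_1\le1/4)\le Ce^{-cQ}. \tag{15}
$$

*Step 2: enforcing the Hölder bound.* The $f_i$ are not uniformly bounded, and dividing by their sup norms would lose a factor that grows with $N$. We clip and smooth them instead.

Let $\kappa$ be a real Schwartz function on $\mathbb R^d$ whose Fourier transform equals one on the ball of radius $C_0$. Put $\kappa_N=N^d\kappa(N\cdot)$, so that $\kappa_N*f_i=f_i$. For a constant $T\ge1$, set
$$
\widetilde f_i=\kappa_N*\operatorname{clip}_T(f_i).
$$
For each fixed $r$, the derivatives of $\widetilde f_i$ of order $r$ are bounded by $CTN^r$. Their increments over a distance $t$ are bounded by $CTN^r\min(1,Nt)$. Hence $\widetilde f_i\in\mathcal H^{\beta,CTN^\beta}(\mathbb R^d)$ for every choice of signs.

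By Minkowski's inequality and the fourth moment bound,
$$
\mathbb E\,\{\widetilde f_i(y)-f_i(y)\}^2\le\|\kappa\|_{L^1(\mathbb R^d)}^2\sup_{y'}\mathbb E(|f_i(y')|-T)_+^2\le C/T^2 .
$$
These errors are independent across $i$. They have mean zero because they are odd functions of the signs. Consequently $\widetilde F(x)=J^{-1/2}\sum_i\widetilde f_i(A_ix)$ satisfies $\mathbb E\|\widetilde F-F\|_2^2\le C/T^2$, with no factor of $J$.

Let $G$ be $\widetilde F$ minus its average over $\mathcal X$. By (14), the average of $F$ is a linear form in $\omega$ of norm at most $CQ^{-1/2}$, so its second moment is at most $C/Q$. Therefore
$$
\mathbb E\|G-F\|_2^2\le C/T^2+C/Q\le2^{-8} \tag{16}
$$
for a large fixed $T$ and all large $n$. In particular, $\mathbb E\|G\|_2^2\le2$.

*Step 3: the densities.* Let $b_i$ be the average of $\widetilde f_i(A_ix)$ over $\mathcal X$. For a small constant $a>0$, put
$$
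g_i(y)=2^{-D}\big\{1+aN^{-\beta}\big(\widetilde f_i(y)-b_i\big)\big\}.
$$
If $aT$ is small enough, then $g_i\in\mathcal H^{\beta,1}(\mathbb R^d)$ and $g_i\ge2^{-D-1}$. The function $g_i(A_ix)$ integrates to one over $\mathcal X$. It is thus a component whose other $k-1$ factors equal one.

The equal mixture of these $J$ components belongs to $\mathcal M_M$ and equals
$$
p_\omega=2^{-D}(1+\delta G),\qquad \delta=aN^{-\beta}J^{-1/2}.
$$
Its weights and orientations do not depend on $\omega$. By (6), $2^{-\beta}a\epsilon\le\delta\le\sqrt2\,a\epsilon$.

*Step 4: the information bound.* The Kullback–Leibler divergence of $p_\omega$ from the uniform density is at most the $\chi^2$-divergence, which equals $\delta^2\|G\|_2^2$. The mutual information between $\omega$ and the sample is therefore at most
$$
n\delta^2\,\mathbb E\|G\|_2^2\le4a^2n\epsilon^2\le8a^2Q .
$$
Given an estimator $\widehat p$, put $\widehat F=(2^D\widehat p-1)/\delta$ on $\mathcal X$. By (F5) and (15),
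$$
\mathbb P(\|\widehat F-F\|_1\le1/4)\le\frac{8a^2Q+\log2}{cQ-\log C}\le\frac12
$$
for small $a$ and large $n$. Hence $\mathbb E\|\widehat F-F\|_1\ge1/8$, and (16) gives $\mathbb E\|\widehat F-G\|_1\ge1/16$. Averaging over $\omega$ and the sample,
$$
\mathbb E\,d_{\rm TV}(p_\omega,\widehat p)\ge\frac\delta2\,\mathbb E\|\widehat F-G\|_1\ge\frac{\delta}{32}\gtrsim\epsilon .
$$
The maximal risk is at least this average. ∎

### C.2 Proof of Theorem 1(b)

If $\beta\ne d/2$, combine Theorem 4(a) with (F3).

If $\beta=d/2$, the first paragraph of Section B.2 and (F2) give $e_m(\mathcal M_\infty)\lesssim m^{-1/2}\log(m+1)$ for all $m\ge1$. Apply (F3) with $m=\sqrt n\log n$. ∎

### C.3 Proof of Theorem 2

All components, and hence all members of $\mathcal M_\infty$, lie in $\mathcal H^{\beta\wedge1,C}(\mathcal X)$. Take the class of Theorem 4(b). By (F7),
$$
\mathbb E\,\mathcal E(\widehat f)\lesssim\epsilon^2(\log n)^{2k+2}+\epsilon^2(\log n)^{k+3}\lesssim\epsilon^2(\log n)^{2k+2},
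$$
since $k\ge1$. The last inequality of (F7) and Jensen's inequality finish the proof. ∎

### C.4 Proof of Proposition 3

For $\beta\le d/2$, apply (F2) and (F3) as above.

Let $\beta>d/2$. Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $\beta$ on the partition of $\mathcal X$ into $2^{Dj}$ equal cubes, and let $P_{-1}=0$. These projections are uniformly bounded on $L^\infty$, and $\|q-P_jq\|_\infty\lesssim2^{-\beta j}$ for $q\in\mathcal G$. Put
$$
\mathcal S_j=(P_j-P_{j-1})\operatorname{conv}(\mathcal G\cup\{0\}).
$$
Then $\operatorname{conv}\mathcal G\subset\sum_j\mathcal S_j$, and $\mathcal S_j$ spans at most $C2^{Dj}$ dimensions. By (F1),
$$
w(\mathcal S_j)\lesssim\int_0^{C2^{-\beta j}}\eta^{-d/(2\beta)}\,d\eta\lesssim2^{-(\beta-d/2)j}.
$$
Lemma 6, with $L=1$, $\lambda_j=Dj$, $\pi_j=1$ and $\gamma=(\beta-d/2)/D$, gives $e_m(\operatorname{conv}\mathcal G)\lesssim m^{-1/2-\gamma}$. Applying (F3) with $m=n^{D/(2\beta+2D-d)}$ yields the upper bound in (5) with $s=D$. ∎
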